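# A Short Proof of the Parameterised Classification of Abduction in Schaefer's Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional abduction asks for a set of hypotheses that is consistent with a knowledge base and entails given observations. For hypotheses and observations that are variables, Mahmood, Meier and Schmidt classified this problem and two size-restricted variants over finite Boolean constraint languages, under four parameters. We give a short proof of their classification that uses no earlier result on abduction. All lower bounds come from two constructions. The upper bounds beyond exhaustive search come from one lemma on threshold polymorphisms, and no theorem on expressing equality is needed. The argument also gives matching W[1] and W[2] upper bounds for the IHS-B− languages. As in the original, five affine co-clones remain unclassified for two of the parameters, and for most non-Schaefer cases only lower bounds are stated.

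## 1 Introduction

Parameterised complexity measures the cost of a problem in terms of the input length $n$ and a second quantity $k$. A running time $f(k)\cdot n^{O(1)}$ counts as efficient and defines the class FPT. Hardness for W[1], W[2], W[P] or para-NP gives increasingly strong evidence against such a running time.

Abduction is a natural subject for this kind of analysis. Given a knowledge base $KB$, hypotheses $H$ and manifestations $M$, one looks for a set $E\subseteq H$ that is consistent with $KB$ and, together with it, entails $M$. The size of $E$ may be unrestricted ($\mathrm{ABD}$), bounded ($\mathrm{ABD}_\le$) or prescribed ($\mathrm{ABD}_=$). Eiter and Gottlob [7] showed that abduction is $\Sigma_2^P$-complete. Creignou and Zanuttini [5] and Nordh and Zanuttini [12] classified its fragments in Schaefer's framework [15]. Fellows et al. [8] began the parameterised study with Horn and Krom theories.

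Mahmood, Meier and Schmidt [11] extended that study across Post's lattice [14], obtaining the classification in Table 1. The usual algebraic reduction identifies variables and can thereby change the size of explanations. They overcome this by determining, through a case analysis, which languages express equality, a result that later work continues to use [16]. They then treat the fragments separately, by resolution, unit propagation and clause rewriting. They also import a number of cases from [5, 7, 8, 12] and an algorithm for a variant of MaxSAT.

We prove the whole classification from three observations.

1. **Equality need not be expressed.** Our lower bounds only use relations without duplicate coordinates, and these can be defined without equality (Lemma 4). Our upper bounds apply directly to every base.
2. **One operation covers the dualHorn, Krom and IHS-B− languages.** Each is preserved by an operation of the form "at most one argument is 0". This turns abduction into a hitting set problem with conflicts of bounded size (Lemma 6).
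3. **Two constructions give all lower bounds.** One makes clauses invariant under complementation (Lemma 7). The other combines a monotone circuit with a graph (Lemma 8).

Several ingredients are known. The first observation goes back to the irredundant bases of Schnoor and Schnoor [18]. Schmidt et al. [17, Lemma 3.2] state it and apply it to a different abduction problem. One half of Lemma 6 is the near-unanimity argument of Baker and Pixley [1]. The other half says that a manifestation needs only one hypothesis, which underlies the separate treatments in [8, 11]. Lemma 7 adapts the encoding of quantified formulas in [7] and the simulation of constants in [5, 12]. Lemma 8 merges standard reductions of the kind used in [8, 11]. Our contribution is the common argument and the removal of the machinery described above.

Comparisons with [11] refer to its arXiv version. There, for IHS-B− languages in general, W[2]-membership of $\mathrm{ABD}_\le$ for $\lvert E\rvert$ is conjectured, and W[1]-membership of $\mathrm{ABD}$ and $\mathrm{ABD}_\le$ for $\lvert M\rvert$ is left open. Both follow from Lemma 9. We have not compared these additions with the journal version and claim no priority for them. Statements marked ⋆ are proved in the appendix.

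| Range of $\langle S\rangle$ | $\mathrm{ABD}_\le$, $\lvert E\rvert$ | $\mathrm{ABD}_=$, $\lvert E\rvert$ | $\mathrm{ABD}$, $\lvert M\rvert$ | $\mathrm{ABD}_\le$, $\lvert M\rvert$ | $\mathrm{ABD}_=$, $\lvert M\rvert$ |
|---|---|---|---|---|---|
| above $\mathsf{IN}_2$ or $\mathsf{II}_0$ | para-DP-hard | para-DP-hard | para-$\Sigma_2^P$ | para-$\Sigma_2^P$ | para-$\Sigma_2^P$ |
| $\mathsf{IN}$ to $\mathsf{II}_1$ | para-coNP-hard | para-coNP-hard | para-coNP-hard | para-coNP-hard | para-coNP-hard |
| $\mathsf{IE}_0$ to $\mathsf{IE}_2$ | W[P] | W[P] | para-NP | para-NP | para-NP |
| $\mathsf{IE}$ to $\mathsf{IE}_1$ | W[P] | W[P] | FPT | para-NP | para-NP |
| $\mathsf{IS}^2_{11}$ to $\mathsf{ID}_2$ or $\mathsf{IS}_{10}$ | W[2] | W[2] | W[1] | W[1] | para-NP |
| $\mathsf{IM}$ to $\mathsf{IV}_2$ | W[2] | W[2] | FPT | FPT | FPT |
| $\mathsf{IS}^2_1$ to $\mathsf{IS}_{12}$ | FPT | W[1] | FPT | FPT | para-NP |
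| below $\mathsf{ID}_1$ or $\mathsf{IS}_{02}$ | FPT | FPT | FPT | FPT | FPT |

**Table 1.** The classification. Ranges are inclusive, and a class other than FPT denotes completeness unless marked "hard". For $\lvert H\rvert$, the first two rows have the same lower bounds as for $\lvert E\rvert$, and all other languages are in FPT. For the number $\lvert V\rvert$ of variables, every case is in FPT. The five affine co-clones from $\mathsf{IL}$ to $\mathsf{IL}_2$ are not classified for $\lvert E\rvert$ and $\lvert M\rvert$.

## 2 Preliminaries

**Parameterised Complexity Theory.** We follow Flum and Grohe [10], and parameterised hardness refers to fpt-reductions. The class W[P] consists of the problems solvable in fpt-time with $f(k)\cdot\log n$ nondeterministic bits. Let $\mathcal C\in\{\mathrm{NP},\mathrm{coNP},\mathrm{DP},\Sigma_2^P\}$. A problem in $\mathcal C$ lies in para-$\mathcal C$ under every parameterisation. A problem that is $\mathcal C$-hard on instances with bounded parameter is para-$\mathcal C$-hard.

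A *monotone circuit* is built from $\vee$-gates and binary $\wedge$-gates. The *weight* of an assignment is its number of ones.

**Proposition 1** ([10, 13, 19]).
1. Deciding whether a graph has an independent set of size $k$ is NP-complete and, with parameter $k$, W[1]-complete.
2. Deciding whether there is a satisfying assignment of weight $k$ is NP-complete for monotone circuits. With parameter $k$, it is W[P]-complete for monotone circuits and W[2]-complete for negation-free CNFs.
3. Let $\varphi$ and $\psi$ be 3-CNFs. Deciding whether $\psi$ is unsatisfiable is coNP-complete. Deciding whether $\varphi$ is satisfiable and $\psi$ is unsatisfiable is DP-complete. Deciding whether $\psi(a,\bar z)$ is unsatisfiable for some assignment $a$ to a given tuple $\bar x$ of its variables is $\Sigma_2^P$-complete.

**Proposition 2** ([9, 10]). Consider deciding whether a finite relational structure satisfies a first-order sentence, parameterised by the length of the sentence. With $\chi$ quantifier-free, this is in W[1] for sentences $\exists x_1\dots\exists x_k\,\chi$, and in W[2] for sentences $\exists x_1\dots\exists x_k\forall y\,\chi$.

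**Constraints and $S$-formulas.** A *constraint language* $S$ is a finite set of Boolean relations. An *$S$-formula* is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in S$, where variables may repeat. The *co-clone* $\langle S\rangle$ consists of the relations definable as $\exists\bar y\,\varphi$ with $\varphi$ an $(S\cup\{=\})$-formula. Table 2 lists the standard descriptions [2, 3] that we need.

| Co-clone | Its relations are the conjunctions of |
|---|---|
| $\mathsf{IE}_2$ (Horn) | clauses with at most one positive literal |
| $\mathsf{IE}_1$ (definite Horn) | clauses with exactly one positive literal |
| $\mathsf{IV}_2$ (dualHorn) | clauses with at most one negative literal |
| $\mathsf{IL}_2$ (affine) | linear equations modulo 2 |
| $\mathsf{ID}_2$ (Krom) | clauses with at most two literals |
| $\mathsf{ID}_1$ (2-affine) | $x$, $\neg x$, $x=y$, $x\ne y$ |
| $\mathsf{IS}_{10}$ (IHS-B−) | $x$, $x\to y$, negative clauses |
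| $\mathsf{IS}_{12}$ (essentially negative) | $x$, $x=y$, negative clauses |
| $\mathsf{IS}_{02}$ (essentially positive) | $\neg x$, $x=y$, positive clauses |

**Table 2.** Clause descriptions, without auxiliary variables.

In particular, $\mathsf{ID}_1\subseteq\mathsf{ID}_2$, $\mathsf{IS}_{02}\subseteq\mathsf{IV}_2$ and $\mathsf{IS}_{12}\subseteq\mathsf{IS}_{10}\subseteq\mathsf{IE}_2$. For the lower bounds we use
$$\mathsf{IM}=\langle x\to y\rangle,\qquad \mathsf{IS}^2_1=\langle\neg x\vee\neg y\rangle,\qquad \mathsf{IS}^2_{11}=\langle x\to y,\ \neg x\vee\neg y\rangle,$$
$$\mathsf{IE}=\langle x\wedge y\to z\rangle\supseteq\mathsf{IM},\qquad \mathsf{IE}_0=\langle x\wedge y\to z,\ \neg x\rangle\supseteq\mathsf{IS}^2_{11}.$$
Further, $\mathsf{II}_0$ and $\mathsf{II}_1$ consist of all relations containing the all-zero and the all-one tuple, respectively. The co-clone $\mathsf{IN}_2$ consists of all relations closed under complementing tuples, and $\mathsf{IN}=\mathsf{IN}_2\cap\mathsf{II}_0$.

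We call $S$ *Schaefer* if it is contained in $\mathsf{IE}_2$, $\mathsf{IV}_2$, $\mathsf{ID}_2$ or $\mathsf{IL}_2$.

**Proposition 3** ([15]). If $S$ is Schaefer, then satisfiability of an $S$-formula together with a set of literals is in P.

**Abduction.** An instance consists of an $S$-formula $KB$ and sets $H$ and $M$ of variables. As in [11], these sets may overlap and may contain variables outside $KB$. Let $V$ be the set of all variables of the instance. We identify a set of variables with their conjunction.

A set $E$ is *consistent* if $KB\wedge E$ is satisfiable. An *explanation* is a consistent set $E\subseteq H$ with $KB\wedge E\models M$. Note that every consistent subset of $H$ containing an explanation is an explanation.

The problem $\mathrm{ABD}(S)$ asks whether an explanation exists. The problems $\mathrm{ABD}_\le(S)$ and $\mathrm{ABD}_=(S)$ also receive a number $s$ and require $|E|\le s$ and $|E|=s$, respectively. A second argument names the parameter, where $|E|$ stands for $s$.

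### 2.1 Base Independence

A relation is *irredundant* if any two distinct coordinates differ in at least one of its tuples. Examples are $\neg x$, $x\neq y$, $x\to y$, $\neg x\vee\neg y$ and $x\wedge y\to z$.

**Lemma 4** (cf. [17, 18]). Let $T\subseteq\langle S\rangle$ be a finite set of irredundant relations. In any instance, a knowledge base over $T$ can be replaced in polynomial time by one over $S$ without changing $H$, $M$ or the set of explanations.

*Proof.* For $R\in T$, fix a definition $R(x_1,\dots,x_r)\equiv\exists\bar y\,\varphi$ with as few equality atoms as possible. An atom $u=u$ could be dropped. An atom equating a quantified variable with another variable could be removed by substitution. An atom $x_i=x_j$ with $i\neq j$ would contradict irredundancy. Hence $\varphi$ is an $S$-formula.

Replace each constraint by its definition, with fresh variables for $\bar y$. Quantifying the fresh variables existentially gives back the old knowledge base. None of them lies in $H\cup M$, so the explanations are unchanged. ∎

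## 3 Complexity results for abductive reasoning

We begin with two general lemmas. The first records what exhaustive search achieves.

**Lemma 5.**
1. For every $S$, all three problems are in $\Sigma_2^P$, and in FPT for the parameter $|V|$.
2. If $S$ is Schaefer, they are in NP, and in FPT for $|H|$. The two size-restricted problems are then in W[P] for $|E|$.
3. If $\langle S\rangle\subseteq\mathsf{IE}_1$, then $\mathrm{ABD}(S)$ is in P.

*Proof.* To verify $E$, check that $KB\wedge E$ is satisfiable and that $KB\wedge E\wedge\neg m$ is unsatisfiable for each $m\in M$. This can be done with an NP oracle, or in time $2^{|V|}n^{O(1)}$. If $S$ is Schaefer, it takes polynomial time. There are $2^{|H|}\le2^{|V|}$ candidates, and one of size at most $s$ can be guessed with $O(s\log n)$ bits. In (3), the all-one assignment shows that $H$ is consistent, so it suffices to test $E=H$. ∎

For Schaefer languages we can *reduce* an instance in polynomial time. Reject it if $KB$ is unsatisfiable. Otherwise, delete from $H$ every $h$ for which $\{h\}$ is inconsistent, and delete from $M$ every $m$ with $KB\models m$. This preserves the explanations. In a reduced instance, we compute for each $m\in M$ the set
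$$H_m=\{h\in H\mid KB\wedge h\models m\}.$$

**Lemma 6.** Let $\langle S\rangle$ be contained in $\mathsf{IV}_2$, $\mathsf{ID}_2$ or $\mathsf{IS}_{10}$. There is a constant $d\ge1$, with $d=1$ for $\mathsf{IV}_2$, such that in every reduced instance a set $E\subseteq H$ is an explanation if and only if

- (a) every subset of $E$ of size at most $d$ is consistent, and
- (b) $E$ meets $H_m$ for every $m\in M$.

*Proof.* Let $\theta_d$ be the $(d+1)$-ary Boolean operation that returns 1 exactly when at most one argument is 0. We first choose $d$ so that the models of every $S$-formula are closed under coordinatewise application of $\theta_d$.

DualHorn clauses are preserved by disjunction, which is $\theta_1$. Krom clauses are preserved by majority, which is $\theta_2$. For $\mathsf{IS}_{10}$, let $d\geq 1$ bound the width of the negative clauses describing the relations of $S$. The operation $\theta_d$ is monotone and idempotent, so it preserves $x$ and $x\to y$. Among $d+1$ models of a negative clause of width at most $d$, two set the same variable to 0. Hence $\theta_d$ preserves that clause too.

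*Consistency.* Suppose a minimal inconsistent set $A$ has distinct elements $h_0,\dots,h_d$. Take a model $\sigma_i$ of $KB\wedge(A\setminus\{h_i\})$ for each $i$. Every variable of $A$ is 0 in at most one $\sigma_i$. So $\theta_d(\sigma_0,\dots,\sigma_d)$ satisfies $KB\wedge A$, a contradiction. Thus (a) is equivalent to the consistency of $E$.

*Entailment.* Let $E$ be an explanation and $m\in M$, and let $A\subseteq E$ be minimal with $KB\wedge A\models m$. Suppose $A$ has distinct elements $h_0,h_1$. For $i=0,1$, take a model $\sigma_i$ of $KB\wedge(A\setminus\{h_i\})\wedge\neg m$. For $2\le i\le d$, let $\sigma_i$ be any model of $KB\wedge E$. Every variable of $A$ is again 0 at most once, while $m$ is 0 at least twice. So $\theta_d(\sigma_0,\dots,\sigma_d)$ satisfies $KB\wedge A\wedge\neg m$, a contradiction.

Since the instance is reduced, $A$ is nonempty. It therefore consists of one element of $H_m$, which gives (b). Conversely, (b) implies $KB\wedge E\models M$. ∎

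### Intractable cases

Call a reduction *exact* if positive instances yield an explanation of size exactly $s$ and negative instances yield no explanation at all. An exact reduction serves all three problems at once.

**Lemma 7.** The following holds for each of $\mathrm{ABD}(S)$, $\mathrm{ABD}_\le(S)$ and $\mathrm{ABD}_=(S)$.
1. If $\mathsf{IN}\subseteq\langle S\rangle$, the problem is coNP-hard for $|H|=|M|=s=1$.
2. If $\mathsf{IN}_2\subseteq\langle S\rangle$ or $\mathsf{II}_0\subseteq\langle S\rangle$, it is DP-hard for $|H|=s=1$ and $\Sigma_2^P$-hard for $|M|=2$.

*Proof.* For a nonempty clause $c(x_1,\dots,x_r)$ with at most four literals, define
$$c^*(t,f,x_1,\dots,x_r)\;\equiv\;(t=f)\vee c(x_1\oplus f,\dots,x_r\oplus f).$$
This relation contains the constant tuples and is closed under complementation, so it lies in $\mathsf{IN}$. It is irredundant: the $x_i$ are unconstrained when $t=f$, and a model of $c$ gives a tuple with $t=1$ and $f=0$. By Lemma 4, we may use these finitely many relations.

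For a CNF $\chi$ with such clauses, let $\chi^*$ be the conjunction of all the $c^*$, with the same fresh variables $t,f$. Then
$$\chi^*\wedge t\wedge\neg f\;\equiv\;\chi\wedge t\wedge\neg f.\tag{i}$$

(1) Given a 3-CNF $\psi$, take $KB=\psi^*$, $H=\{t\}$, $M=\{f\}$ and $s=1$. The all-zero model shows that $\emptyset$ is not an explanation. The all-one model shows that $\{t\}$ is consistent. By (i), $\{t\}$ is an explanation exactly when $\psi$ is unsatisfiable. So the reduction is exact.

(2) Let $\varphi(\bar y)$ and $\psi(\bar x,\bar z)$ be 3-CNFs on disjoint variables, with $\bar x=x_1,\dots,x_\ell$. Consider the question whether $\varphi$ is satisfiable and $\psi(a,\bar z)$ is unsatisfiable for some $a\in\{0,1\}^\ell$. It is $\Sigma_2^P$-hard, and DP-hard for $\ell=0$. With fresh variables $q$ and $x_i'$, put
$$\chi=\varphi\wedge\bigwedge_{c\in\psi}(c\vee q)\wedge\bigwedge_{i\le \ell}\big((x_i\vee x_i')\wedge(\neg x_i\vee\neg x_i')\big).$$
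Let $\delta$ be $t\ne f$ if $\mathsf{IN}_2\subseteq\langle S\rangle$, and $\neg f$ otherwise. In both cases $\delta$ is an irredundant relation of $\langle S\rangle$. Take
$$KB=\chi^*\wedge\delta,\qquad H=\{t,x_1,x_1',\dots,x_\ell,x_\ell'\},\qquad M=\{t,q\},\qquad s=\ell+1.$$
By (i), $KB\wedge t\equiv\chi\wedge t\wedge\neg f$.

For $a\in\{0,1\}^\ell$, let $E_a=\{t\}\cup\{x_i\mid a_i=1\}\cup\{x_i'\mid a_i=0\}$, a set of size $s$. It is consistent exactly when $\varphi$ is satisfiable, as we may set $q=1$. In that case, $KB\wedge E_a\models q$ exactly when $\psi(a,\bar z)$ is unsatisfiable. So the answer to our question is yes if and only if some $E_a$ is an explanation.

Now let $E$ be any explanation. A model of $KB\wedge E$ satisfies $t\in M$, and hence $\chi$. The hypotheses true in it therefore form a consistent set $E_a\supseteq E$, which is an explanation. So the reduction is exact. ∎

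**Lemma 8.**
1. If $\mathsf{IM}\subseteq\langle S\rangle$, then $\mathrm{ABD}_\le(S,|E|)$ and $\mathrm{ABD}_=(S,|E|)$ are W[2]-hard.
2. If $\mathsf{IE}\subseteq\langle S\rangle$, then these two problems are W[P]-hard, and NP-hard for $|M|=1$.
3. If $\mathsf{IS}^2_1\subseteq\langle S\rangle$, then $\mathrm{ABD}_=(S,|E|)$ is W[1]-hard, and NP-hard for $|M|=1$.
4. If $\mathsf{IS}^2_{11}\subseteq\langle S\rangle$, then all three problems are W[1]-hard for the parameter $|M|$.
5. If $\mathsf{IE}_0\subseteq\langle S\rangle$, then all three problems are NP-hard for $|M|=1$.

*Proof.* Take a monotone circuit with input set $H$, a set $M$ of its nodes, and a graph $G$ on $H$. Regard the nodes as variables, and let $KB$ consist of

- $u\to g$ for each argument $u$ of an $\vee$-gate $g$,
- $u\wedge v\to g$ for each $\wedge$-gate $g$ with arguments $u,v$,
- $\neg u\vee\neg v$ for each edge $uv$ of $G$.

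If $E\subseteq H$ contains an edge, it is inconsistent. Otherwise, evaluate the circuit with exactly the inputs in $E$ set to 1. The resulting values form a model of $KB\wedge E$. By induction along the circuit, every node with value 1 is true in all models of $KB\wedge E$. Hence *the explanations are the independent sets of $G$ that make all nodes of $M$ evaluate to 1.*

In each case below, the relations that occur belong to $\langle S\rangle$, so Lemma 4 applies. We set $s=k$ unless stated otherwise.

(1), (2) We reduce from Proposition 1(2), assuming that $k$ is at most the number of inputs. By monotonicity, weight exactly $k$ and weight at most $k$ then give the same answer. Let $G$ have no edges. For (1), use one $\vee$-gate per clause of the given CNF and let $M$ consist of these gates. For (2), use the given circuit and let $M$ consist of its output.

(3) Use no gates. Let $G$ be the input graph of the independent set problem plus an isolated vertex $z$, and put $M=\{z\}$ and $s=k+1$.

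(4) Given a graph with vertex set $U$ and a number $k\geq1$, let $H=U\times\{1,\dots,k\}$. For $i\neq j$, join $(u,i)$ and $(v,j)$ in $G$ if $u$ and $v$ are equal or adjacent. Let $M=\{g_1,\dots,g_k\}$, where $g_i$ is the $\vee$-gate over $U\times\{i\}$. An independent set $\{u_1,\dots,u_k\}$ gives the explanation $\{(u_i,i)\mid i\le k\}$. Conversely, every explanation contains some $(u_i,i)$ for each $i$, and the $u_i$ are distinct and pairwise non-adjacent. So the reduction is exact.

(5) In the construction for (4), combine $g_1,\dots,g_k$ by $\wedge$-gates and let $M$ consist of the output. ∎

The matching upper bounds for W[1] and W[2] follow by writing conditions (a) and (b) of Lemma 6 as a first-order sentence.

**Lemma 9 (⋆).** Let $\langle S\rangle$ be contained in $\mathsf{IV}_2$, $\mathsf{ID}_2$ or $\mathsf{IS}_{10}$. Then $\mathrm{ABD}_\le(S)$ and $\mathrm{ABD}_=(S)$ are in W[2] for the parameter $|E|$, and in W[1] for $|E|+|M|$. Moreover, $\mathrm{ABD}(S,|M|)$ and $\mathrm{ABD}_\le(S,|M|)$ are in W[1].

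### Fixed-parameter tractable cases

Lemma 6 simplifies in two situations. For $d=1$, condition (a) always holds. If implication is not definable, any two of the sets in (b) are equal or disjoint.

**Lemma 10 (⋆).** If $\langle S\rangle\subseteq\mathsf{IV}_2$, then all three problems are in FPT for the parameter $|M|$.

**Lemma 11 (⋆).** If $\langle S\rangle$ is contained in $\mathsf{ID}_1$, $\mathsf{IS}_{02}$ or $\mathsf{IS}_{12}$, then $\mathrm{ABD}(S)$ and $\mathrm{ABD}_\le(S)$ are in P. In the first two cases, $\mathrm{ABD}_=(S)$ is in P as well. In the third, $\mathrm{ABD}_=(S,|E|)$ is in W[1].

The parameter $|V|$ is settled by Lemma 5(1). We now assemble the classification for the other three.

### 3.1 Parameter 'number of hypotheses' |H|

**Theorem 12.** The problems $\mathrm{ABD}(S,|H|)$, $\mathrm{ABD}_\le(S,|H|)$ and $\mathrm{ABD}_=(S,|H|)$ are
1. para-DP-hard if $\mathsf{IN}_2\subseteq\langle S\rangle$ or $\mathsf{II}_0\subseteq\langle S\rangle$,
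2. para-coNP-hard if $\mathsf{IN}\subseteq\langle S\rangle$,
3. in FPT if $S$ is Schaefer.

*Proof.* Items 1 and 2 follow from Lemma 7, and item 3 from Lemma 5(2). ∎

### 3.2 Parameter 'size of the explanation' |E|

**Theorem 13.** The problems $\mathrm{ABD}_\le(S,|E|)$ and $\mathrm{ABD}_=(S,|E|)$ are
1. para-DP-hard if $\mathsf{IN}_2\subseteq\langle S\rangle$ or $\mathsf{II}_0\subseteq\langle S\rangle$,
2. para-coNP-hard if $\mathsf{IN}\subseteq\langle S\rangle$,
3. W[P]-complete if $\mathsf{IE}\subseteq\langle S\rangle\subseteq\mathsf{IE}_2$,
4. W[2]-complete if $\mathsf{IM}\subseteq\langle S\rangle$ and $\langle S\rangle$ is contained in $\mathsf{IV}_2$, $\mathsf{ID}_2$ or $\mathsf{IS}_{10}$,
5. in FPT if $\langle S\rangle$ is contained in $\mathsf{ID}_1$ or $\mathsf{IS}_{02}$.

For $\mathsf{IS}^2_1\subseteq\langle S\rangle\subseteq\mathsf{IS}_{12}$, the first problem is in FPT and the second is W[1]-complete.

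*Proof.* Items 1 and 2 follow from Lemma 7. Item 3 combines Lemmas 8(2) and 5(2), and item 4 combines Lemmas 8(1) and 9. Item 5 and the final claim follow from Lemma 11, with hardness from Lemma 8(3). ∎

### 3.3 Parameter 'number of manifestations' |M|

**Theorem 14.** The problems $\mathrm{ABD}(S,|M|)$ and $\mathrm{ABD}_\le(S,|M|)$ are
1. para-$\Sigma_2^P$-complete if $\mathsf{IN}_2\subseteq\langle S\rangle$ or $\mathsf{II}_0\subseteq\langle S\rangle$,
2. para-coNP-hard if $\mathsf{IN}\subseteq\langle S\rangle$,
3. para-NP-complete if $\mathsf{IE}_0\subseteq\langle S\rangle\subseteq\mathsf{IE}_2$,
4. W[1]-hard if $\mathsf{IS}^2_{11}\subseteq\langle S\rangle$, and W[1]-complete if in addition $\langle S\rangle$ is contained in $\mathsf{ID}_2$ or $\mathsf{IS}_{10}$,
5. in FPT if $\langle S\rangle$ is contained in $\mathsf{ID}_1$, $\mathsf{IS}_{12}$ or $\mathsf{IV}_2$.

In addition, the first problem is in FPT for $\langle S\rangle\subseteq\mathsf{IE}_1$, and the second is para-NP-complete for $\mathsf{IE}\subseteq\langle S\rangle\subseteq\mathsf{IE}_2$.

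*Proof.* Items 1 and 2 follow from Lemmas 7 and 5(1). Item 3 combines Lemmas 8(5) and 5(2), and item 4 combines Lemmas 8(4) and 9. Item 5 follows from Lemmas 10 and 11. The final claims follow from Lemma 5(3), and from Lemmas 8(2) and 5(2), respectively. ∎

**Theorem 15.** The problem $\mathrm{ABD}_=(S,|M|)$ is
1. para-$\Sigma_2^P$-complete if $\mathsf{IN}_2\subseteq\langle S\rangle$ or $\mathsf{II}_0\subseteq\langle S\rangle$,
2. para-coNP-hard if $\mathsf{IN}\subseteq\langle S\rangle$,
3. para-NP-complete if $\langle S\rangle$ contains $\mathsf{IS}^2_1$ or $\mathsf{IE}$ and is contained in $\mathsf{IE}_2$ or $\mathsf{ID}_2$,
4. in FPT if $\langle S\rangle$ is contained in $\mathsf{ID}_1$ or $\mathsf{IV}_2$.

*Proof.* Items 1 and 2 follow from Lemmas 7 and 5(1). Item 3 combines Lemmas 8(2), 8(3) and 5(2). Item 4 follows from Lemmas 10 and 11. ∎

## 4 Conclusion

We have derived the classification of Mahmood, Meier and Schmidt from one structural lemma and two reductions. For the Schaefer languages in Table 1, the complexity is decided by which of three relations are definable. The relation $\neg x\vee\neg y$ creates conflicts between hypotheses. The relation $x\to y$ lets the sets $H_m$ overlap arbitrarily. The relation $x\wedge y\to z$ lets several hypotheses cooperate to entail one manifestation.

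Cooperation also occurs in the affine co-clones from $\mathsf{IL}$ to $\mathsf{IL}_2$, where Lemma 6 does not apply. We have not classified them for $|E|$ and $|M|$, nor have we sought matching upper bounds for the para-DP-hard and para-coNP-hard cases.

## A Omitted proof details

Throughout, instances are assumed to be reduced.

### A.1 Intractable cases

*Proof of Lemma 9.* The empty set can be tested directly, so we look for a nonempty explanation and assume $s\ge1$ and $H\neq\emptyset$. Form a structure on $H\cup M$ with three relations:

- the unary relation $M$,
- the binary relation $D=\{(h,m)\mid m\in M,\ h\in H_m\}$,
- the relation $C\subseteq H^d$ of all tuples whose entries form a consistent set.

As $d$ is constant, this takes polynomial time. By Lemma 6, a nonempty explanation of size at most $s$ exists if and only if the structure satisfies
$$\exists x_1\dots\exists x_s\,\forall y\ \Big(\bigwedge_{i_1,\dots,i_d\le s}C(x_{i_1},\dots,x_{i_d})\ \wedge\ \big(M(y)\to\bigvee_{i\le s}D(x_i,y)\big)\Big).$$
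For size exactly $s$, add $x_i\ne x_j$ for all $i<j$. The sentence depends only on $s$, so Proposition 2 gives membership in W[2].

For the parameter $|E|+|M|$, add the sets $H_m$ as unary relations. Drop $\forall y$ and replace the implication by $\bigwedge_{m\in M}\bigvee_{i\le s}H_m(x_i)$. The sentence is now existential, and its length is bounded in terms of $s+|M|$. This gives membership in W[1].

Finally, by Lemma 6, every explanation contains one of size at most $|M|$. So for $\mathrm{ABD}_\le$ we may replace $s$ by $\min(s,|M|)$, and $\mathrm{ABD}$ is the case $s=|M|$. ∎

### A.2 Fixed-parameter tractable cases

*Proof of Lemma 10.* Here $d=1$, so the explanations are exactly the subsets of $H$ that meet every $H_m$. We use the textbook dynamic programme for set cover [6]. For $N\subseteq M$, let $\mu(N)$ be the least size of a set meeting $H_m$ for all $m\in N$, or $\infty$ if there is none. Then $\mu(\emptyset)=0$, and for any $m\in N$,
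$$\mu(N)=1+\min_{h\in H_m}\mu(\{m'\in N\mid h\notin H_{m'}\}).$$
This computes $\mu(M)$ in time $2^{|M|}n^{O(1)}$. An explanation of size $s$ exists exactly when $\mu(M)\le s\le|H|$, which decides all three problems. ∎

*Proof of Lemma 11.* The relation $x\to y$ entails none of $x$, $y$, $\neg x$, $\neg y$, $x=y$, $x\neq y$, $x\vee y$ and $\neg x\vee\neg y$. By Table 2, it is therefore not in $\langle S\rangle$.

Let $h\in H_m$. The pairs $(\sigma(h),\sigma(m))$, for models $\sigma$ of $KB$, form a relation in $\langle S\rangle$. It omits $10$. It contains $11$ because $\{h\}$ is consistent, and $00$ because $KB\not\models m$. Since it is not implication, it omits $01$. Hence
$$H_m=\{h\in H\mid KB\models h\leftrightarrow m\},$$
and any two of these sets are equal or disjoint.

If some $H_m$ is empty, there is no explanation by Lemma 6. Otherwise, form $E_0$ by choosing one element from each of the distinct sets $H_m$. Then
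$$KB\wedge E_0\equiv KB\wedge M,\tag{ii}$$
and by Lemma 6 every explanation has at least $|E_0|$ elements. If $E_0$ is inconsistent, then so is $M$, and there is no explanation. If it is consistent, it is a smallest explanation. This decides $\mathrm{ABD}$ and $\mathrm{ABD}_\le$.

For $\mathrm{ABD}_=$, reject unless $E_0$ is an explanation and $|E_0|\le s$. In the case of $\mathsf{IS}_{12}$, replace $M$ by $E_0$. By (ii), this preserves the explanations. Now $|M|\le s$, so Lemma 9 gives membership in W[1].

In the other two cases, let $r$ be the largest number of hypotheses true in a model of $KB\wedge E_0$. By (ii), no explanation is larger than $r$. Every set between $E_0$ and the true hypotheses of such a model is an explanation. So the answer is yes exactly when $s\le r$.

For $\mathsf{IS}_{02}\subseteq\mathsf{IV}_2$, Lemma 6 shows that $H$ is an explanation, so $r=|H|$. For $\mathsf{ID}_1$, we argue as in [4, 11]. The formula $KB\wedge E_0$ consists of unit clauses, equalities and inequalities. On each connected component of variables, one value determines all the others. We find $r$ by trying at most two assignments per component. ∎
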